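# Minimal Predictive Conditions for Mixtures of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortini and Petrone characterized Markov exchangeability by predictive sufficiency of the transition counts together with a family of block-switch identities. That family is infinite, and looks arbitrarily far into the future, even for two states. We reduce it to one identity for each chain of directed cycles, plus the identities involving a transition that can have predictive probability zero after it has been observed. Such transitions do not occur in mixtures of Markov chains, and we prove that no chain can be omitted. For recurrent processes this gives an irredundant list of identities characterizing mixtures of Markov chains. On $d$ states the list is finite, and its optimal prediction horizon is exactly $2d$. For strictly positive predictive rules, two identities on the next five observations suffice on every countable state space, and five cannot be replaced by four.

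## 1. Introduction

The law of a random sequence can be assigned by saying how each observation is predicted from the previous ones. In Bayesian statistics this is a way of constructing priors: once the predictive rule is known to generate a symmetric law, a representation theorem supplies the mixing measure. One therefore needs to recognize the symmetry from the rule. For exchangeability, Fortini, Ladelli and Regazzini [5] proved that it is necessary and sufficient that predictions be symmetric in the past and that the next *two* observations be conditionally exchangeable. Recent accounts of the predictive approach are [1, 7].

For Markov chains the relevant symmetry is Markov exchangeability. Diaconis and Freedman [2] showed that, among recurrent processes, it characterizes mixtures of Markov chains. A characterization through successor states is given in [4], and the transient case is studied in [8]. Predictive constructions include the rule of Zabell [14], reinforced urn processes [11] and edge reinforced random walks [3]. The general predictive criterion is due to Fortini and Petrone [6, Theorem 2 and Remark 1]; see also [7]. It is the closest earlier result and, to our knowledge, the best available. It replaces the two-step condition by invariance under switches of disjoint blocks of future states. These blocks have arbitrary length and arbitrary internal structure.

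That block switches connect all strings with the same transition counts is known in several settings [2, 9, 12, 13]. Probabilities allow a further operation, because a common continuation of positive probability can be cancelled. We use it to deduce long switches from short ones. The reduction is similar in spirit to that of Kolmogorov's reversibility criterion to simple cycles, or to triangles in the positive case (see [10]), although here the transition probabilities change along the path.

Section 2 recalls the known criterion and introduces cancellation. The main result is in Section 3. It strengthens the theorem of [6] with no additional hypothesis, and it leads to an irredundant characterization of mixtures of Markov chains, with optimal horizon $2d$ on $d$ states. In Section 4 we obtain horizons that do not depend on the number of states, including the optimal five-step counterpart of the two-step condition of [5] for positive rules. Section 5 illustrates the results for reinforcement schemes. Some proofs are collected in the Appendix.

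## 2. Background and preliminary results

### 2.1. Markov exchangeability and switches

Let $S$ be a finite or countable set with $|S|\ge2$, and let $\mathbf X=(X_n,n\ge0)$ be an $S$-valued process with $X_0=x_0$. Bold lower-case letters denote finite, possibly empty, strings of states, and commas denote their concatenation. Strings are *disjoint* if they have no state in common.

A *path* $x=(z_0,\dots,z_n)$ has length $|x|=n\ge0$, edges $(z_{r-1},z_r)$ and interior $(z_1,\dots,z_{n-1})$. It is *trivial* if $n=0$ and *closed* if $z_0=z_n$. When $y$ starts where $x$ ends, $xy$ is the path that follows $x$ and then $y$. A *graph* is a subset of $S\times S$, and $G(x)$ is the set of edges of $x$.

Let $T(x)=[T_{ij}(x)]$ be the transition counts of $x$. Two paths are *equivalent*, $x\sim x'$, if they have the same first state and the same counts. They then have the same last state. For a path $h$ of length $n$ from $x_0$, put $p(h)=P((X_0,\dots,X_n)=h)$. The process is *Markov exchangeable* if $h\sim h'$ implies $p(h)=p(h')$. It is *recurrent* if it almost surely returns to $x_0$ infinitely often. By [2, Theorem 7], a recurrent process is Markov exchangeable if and only if it is a mixture of Markov chains.

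We call $h$ a *history* if $p(h)>0$, and write $p(\mathbf y\mid h)$ for the conditional probability that the next observations are $\mathbf y$. Predictive sufficiency is the condition

**(a)** $p(j\mid h)=p(j\mid h')$ for all $j\in S$ and all equivalent histories $h,h'$.

By induction on the length of $\mathbf y$, it gives $p(\mathbf y\mid h)=p(\mathbf y\mid h')$ for every $\mathbf y$.

Write $x\approx x'$ if $x\sim x'$ and $p(hx)=p(hx')$ for every path $h$ from $x_0$ to their first state. An equivalent pair with $x\not\approx x'$ is called *bad*. Thus $\mathbf X$ is Markov exchangeable exactly when there is no bad pair. We say that $\mathbf X$ is *symmetric up to horizon $n$* if there is no bad pair of length at most $n$.

A *switch* is a triple $(\mathbf u,\mathbf s,\mathbf v)$ of pairwise disjoint strings such that $\mathbf u,\mathbf v$ are not both empty, $\mathbf s$ is nonempty, and the last state $i$ of $\mathbf s$ occurs only once in $\mathbf s$. Let $j$ be the first state of $\mathbf s$. The *identity* of the switch is
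$$
p(\mathbf u,\mathbf s,\mathbf v,j\mid h)=p(\mathbf v,\mathbf s,\mathbf u,j\mid h)\quad\text{for every history } h \text{ ending at } i. \tag{1}
$$
With $U=(i,\mathbf u,j)$, $W=\mathbf s$ and $V=(i,\mathbf v,j)$, this reads $UWV\approx VWU$. The length and the edges of a switch are those of $UWV$. The criterion of [6], in the form $bi)$–$biii)$ of Remark 1 there, says that Markov exchangeability is equivalent to (a) together with (1) for all switches.

### 2.2. Persistence and cancellation

An edge $(i,j)$ is *persistent* if $p(j\mid h)>0$ for every history $h$ that ends at $i$ and has $T_{ij}(h)>0$. The process is persistent if all edges are, that is, if an observed transition is never afterwards judged impossible.

Every mixture of Markov chains is persistent. Indeed, if $\tilde P$ is the random transition matrix and $T_{ij}(h)>0$, then $\tilde P_{ij}>0$ wherever the likelihood of $h$ is positive. A process is also persistent if it is *supported by a graph* $G$, meaning that for every history $h$ ending at $i$ we have $p(j\mid h)>0$ exactly when $(i,j)\in G$.

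**Lemma 1.** *Assume* (a).

1. *If $x\approx x'$, then $yxz\approx yx'z$ whenever these paths are defined.*
2. *Let $x\sim x'$ and $xz\approx x'z$. Suppose that every edge of $z$ is persistent and belongs to $G(x)$, or that $\mathbf X$ is supported by a graph containing $z$. Then $x\approx x'$.*

*Proof.* The prefix $y$ can be absorbed in $h$. If $p(hx)=p(hx')>0$, the continuation $z$ has the same conditional probability after both paths, by (a). If both probabilities vanish, so do those of the extensions. This proves part 1.

For part 2, suppose that $p(hx)>0$. Either hypothesis gives $p(hxz)>0$, hence $p(hx'z)>0$ and $p(hx')>0$. Dividing by the common positive conditional probability of $z$ gives $p(hx)=p(hx')$. The case $p(hx')>0$ is symmetric. ⋄

Part 1 will be used without mention, and part 2 will be called *cancellation*. Closed paths $A,B$ at the same state *commute* if $AB\approx BA$. A path that commutes with $A$ and $B$ commutes with $AB$. Where cancellation is available, we also have
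$$
C\text{ commutes with }AB\text{ and with }B\quad\Longrightarrow\quad C\text{ commutes with }A, \tag{2}
$$
because $CAB\approx ABC\approx ACB$.

## 3. Predictive characterization by chains of cycles

Let $m\ge1$. Take nonempty strings $\mathbf s_1,\dots,\mathbf s_m$ and possibly empty strings $\mathbf a_1,\dots,\mathbf a_m,\mathbf b_1,\dots,\mathbf b_m$, with no state occurring twice in the whole list. If $m=1$, require that $\mathbf a_1,\mathbf b_1$ are not both empty. Let $i_k$ be the last state of $\mathbf s_k$. Put $\mathbf s_0=\mathbf s_1$ and $\mathbf s_{m+1}=\mathbf s_m$, and define
$$
R_k=(i_k,\mathbf a_k,\mathbf s_{k+1}),\qquad L_k=(i_k,\mathbf b_k,\mathbf s_{k-1}),\qquad k=1,\dots,m.
$$
The graph $\Gamma$ formed by these paths is a *chain of cycles*, with *junctions* $i_1,\dots,i_m$. It consists of the simple cycles
$$
L_1,\quad R_1L_2,\quad\dots,\quad R_{m-1}L_m,\quad R_m.
$$
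Consecutive cycles share one of the strings $\mathbf s_k$, and the others are disjoint.

Each junction has two outgoing edges, and every other state of $\Gamma$ has one. Observed at the junctions, a path in $\Gamma$ is a nearest-neighbour walk on $\{1,\dots,m\}$ with a loop at each end. The string $\mathbf s_k$ is the longest common ending of the two paths entering $i_k$, with their initial states removed. Hence $\Gamma$ determines the defining strings, up to reversing the numbering and interchanging $\mathbf a$ and $\mathbf b$.

Define recursively
$$
\begin{aligned}
\mathbf u_1&=\mathbf b_1, & \mathbf u_{k+1}&=(\mathbf b_{k+1},\mathbf s_k,\mathbf u_k,\mathbf s_k,\mathbf a_k),\\
\mathbf v_m&=\mathbf a_m, & \mathbf v_k&=(\mathbf a_k,\mathbf s_{k+1},\mathbf v_{k+1},\mathbf s_{k+1},\mathbf b_{k+1}).
\end{aligned} \tag{3}
$$
The *identity of $\Gamma$ at $i_k$* is (1) for the switch $(\mathbf u_k,\mathbf s_k,\mathbf v_k)$, whose graph is $\Gamma$. It says that the two ends of the chain can be visited in either order with the same probability. No state occurs more than twice in the strings being predicted.

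**Theorem 1.** *An $S$-valued process $\mathbf X$ starting at $x_0$ is Markov exchangeable if and only if it satisfies* (a) *and the following conditions:*

**(b)** *for every chain of cycles, the identity holds at one of its junctions;*

**(c)** *identity* (1) *holds for every switch containing an edge that is not persistent.*

*In particular, a persistent process is Markov exchangeable if and only if it satisfies* (a) *and* (b).

The list in (b) cannot be shortened.

**Theorem 2.** *For every chain of cycles $\Gamma$ and every $x_0$, there is a recurrent and persistent process that satisfies* (a) *and all the identities of all other chains, but is not Markov exchangeable. If $x_0$ lies on $\Gamma$, every bad pair of this process has graph $\Gamma$.*

**Corollary 1.** *A recurrent process is a mixture of Markov chains if and only if it is persistent and satisfies* (a) *and* (b). *If $|S|=d<\infty$, condition* (b) *can be replaced by symmetry up to horizon $2d$, but not by symmetry up to horizon $2d-1$.*

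**Remark 1.** Condition (c) cannot be dropped, and without persistence no finite horizon suffices. For $n\ge2$, consider the deterministic sequence that alternates runs of $n$ ones and $n$ twos. It is recurrent and satisfies (a). A stretch of at most $n$ steps changes state at most once, so it is alone in its equivalence class. The process is therefore symmetric up to horizon $n$. However, the equivalent paths $(1^n,2^n,1)$ and $(1,2^n,1^n)$ have probabilities one and zero.

**Remark 2.** Theorem 2 of [6] is displayed with the longer strings $(\mathbf u,\mathbf s,\mathbf v,\mathbf s)$ and $(\mathbf v,\mathbf s,\mathbf u,\mathbf s)$. For persistent processes satisfying (a), the two forms agree by Lemma 1. In general the shorter form (1) is needed. The deterministic sequence $1,2,1,3,2,4,4,\dots$ satisfies (a) and the longer identities, although $(1,2,1,3,2)$ and $(1,3,2,1,2)$ have different probabilities.

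We prepare the proof of Theorem 1 with two lemmas. The first is the combinatorial content of the theorem of [6], localized to a graph. We give a short proof of this form.

**Lemma 2.** *Assume* (a). *If a graph $G$ contains a bad pair, then one of the shortest bad pairs in $G$ is the pair $UWV,\,VWU$ of a switch.*

*Proof.* Let $x,x'$ be a bad pair in $G$ of minimal length $n$, starting at $i$. Deleting a common edge and using minimality gives:

$(*)$ Equivalent paths of length $n$ in $G$ with the same first edge, or the same last edge, are related by $\approx$.

So the first edges $e$ of $x$ and $f$ of $x'$ differ. Write $x=AY$, where $A$ is nontrivial and closed at $i$, and $Y$ begins with $f$. After time zero, $Y$ must visit a state of $A$. Otherwise no edge of $x$ leads out of the set of states visited by $Y$ after time zero. Since $x'$ enters that set at its first step, it could then never use $e$.

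We can therefore write $Y=VY'$ and $A=UW$, with $U,V$ nontrivial and ending at the same state $j$. Now $x=UWVY'$, and $VWUY'\approx x'$ by $(*)$. Hence $UWV,\,VWU$ is a bad pair, and $Y'$ is trivial by minimality. It remains to exclude three possibilities.

* The interiors of $U$ and $V$ meet. Split $U=U_1U_2$ and $V=V_1V_2$ at a common interior state. By $(*)$, $UWV\approx U_1V_2WV_1U_2\approx VWU$.
* The interior of $U$ meets $W$, possibly at an endpoint of $W$. Split $U=U_1U_2$ and $W=W_1W_2$ there. By $(*)$, $UWV\approx U_1W_2VW_1U_2\approx VWU$. The case of $V$ is symmetric.
* The state $i$ occurs twice in $W$. Write $W=W_1C$ with $C$ nontrivial and closed at $i$. By $(*)$, $UWV\approx CUW_1V\approx CVW_1U\approx VWU$.

Each contradicts badness. The interiors of $U$ and $V$ are not both empty, since $U\ne V$. Together with $W$ they form a switch. ⋄

Call a string *nested* if it has no repeated state or, recursively, if it has the form $(\mathbf a,\mathbf s,\mathbf v,\mathbf s,\mathbf b)$, where $\mathbf v$ is nested, $\mathbf s$ is nonempty, and $(\mathbf a,\mathbf s,\mathbf b)$ has no repeated state and is disjoint from $\mathbf v$. This is the recursion in (3). So a switch $(\mathbf u,\mathbf s,\mathbf v)$ with $\mathbf u,\mathbf v$ nested and no repeated state in $\mathbf s$ is the switch of a chain at a junction.

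**Lemma 3.** *A string $(u_1,\dots,u_n)$ is nested if it has the following properties.*

(N1) *There are no $r<r'\le t<t'$ with $u_r=u_{r'}$ and $u_t=u_{t'}$.*

(N2) *If $r<t<r'<t'$, $u_r=u_{r'}$ and $u_t=u_{t'}$, then $(u_r,\dots,u_t)=(u_{r'},\dots,u_{t'})$.*

The proof is in the Appendix. Note that (N1), with $r'=t$, forbids three occurrences of a state.

*Proof of Theorem 1.* Necessity is immediate. Assume (a), (b) and (c), and suppose that there is a bad pair. Let $G$ be a finite graph with the fewest edges among those containing a bad pair. Then
$$
x\sim x'\ \text{ and }\ G(x)\subsetneq G\quad\Longrightarrow\quad x\approx x'. \tag{4}
$$
Lemma 2 gives a switch $(\mathbf u,\mathbf s,\mathbf v)$ whose pair $UWV,\,VWU$ is bad and has minimal length $n$ among the bad pairs in $G$. Its graph is $G$ by (4), so all edges of $G$ are persistent by (c).

It follows that cancellation holds for *all* paths in $G$. Indeed, let $x\sim x'$ and $xz\approx x'z$ in $G$. If $G(x)=G$, Lemma 1 applies, and otherwise (4) applies. In particular, $UW$ and $VW$ do not commute.

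*Step 1: $\mathbf s$ has no repeated state.* Otherwise $W=W_1CW_2$ with $C$ closed and nontrivial. Minimality of $n$ shows that $C$ commutes with $W_2VW_1$ and with $W_2UW_1$, and that $UW_1W_2V\approx VW_1W_2U$. Therefore
$$
UWVW_1\approx UW_1W_2VW_1C\approx VW_1W_2UW_1C\approx VWUW_1.
$$
Cancelling $W_1$ gives a contradiction.

*Step 2: $\mathbf u$ and $\mathbf v$ are nested.* By symmetry it is enough to treat $\mathbf u$. The definition of a switch implies that $U,V,W$ have pairwise disjoint edge sets. Call a path $Y$ from $i$ to $j$ *simpler* if $G(Y)\subseteq G(U)$ and either $|Y|<|U|$ or $G(Y)\ne G(U)$. For such a path, $YWV\approx VWY$ by minimality of $n$ or by (4). So $YW$ commutes with $VW$.

There cannot be simpler paths $U_0,U_1,U_2$ with
$$
T(U)+T(U_0)=T(U_1)+T(U_2). \tag{5}
$$
If there were, (4) would give $UWU_0W\approx U_1WU_2W$, because these paths avoid the edges of $V$. Then $VW$ would commute with $UWU_0W$ and with $U_0W$, and hence with $UW$ by (2).

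If (N1) fails for $\mathbf u$, write $U=Y_0CY_1C'Y_2$ with $C,C'$ closed and nontrivial. The shorter paths
$$
U_0=Y_0Y_1Y_2,\qquad U_1=Y_0CY_1Y_2,\qquad U_2=Y_0Y_1C'Y_2
$$
satisfy (5). Thus (N1) holds, and no state occurs three times in $\mathbf u$.

If (N2) fails, write $U=Y_0MNM'Y_1$, where $M=(u_r,\dots,u_t)$ and $M'=(u_{r'},\dots,u_{t'})$ are different paths with the same endpoints. Neither visits its last state earlier, so neither is a prefix of the other. At their first disagreement they leave the same state by different edges. These are the only two visits of $U$ to that state, so the edge taken by $M'$ occurs only once in $U$. The paths
$$
U_0=Y_0MY_1,\qquad U_1=Y_0M'Y_1,\qquad U_2=Y_0MNMY_1
$$
satisfy (5). The first two are shorter than $U$, and the third omits that edge. This is again impossible, and Lemma 3 shows that $\mathbf u$ is nested.

*Step 3: changing the junction.* By Steps 1 and 2, $G$ is a chain of cycles whose identity fails at some junction. For this chain put $A_k=(i_k,\mathbf u_k,\mathbf s_k)$ and $B_k=(i_k,\mathbf v_k,\mathbf s_k)$. By cancellation, the identity at $i_k$ holds if and only if $A_k$ and $B_k$ commute. For $k<m$,
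$$
A_{k+1}=L_{k+1}A_kR_k,\qquad B_k=R_kB_{k+1}L_{k+1}.
$$
Let $Z=L_{k+1}R_k$. The path $ZA_{k+1}$ omits the first edge of $R_m$, and $ZB_{k+1}$ omits the first edge of $L_1$. By (4), $Z$ commutes with both $A_{k+1}$ and $B_{k+1}$. If $A_k$ and $B_k$ commute, then
$$
A_{k+1}B_{k+1}Z=L_{k+1}A_kB_kR_k\approx L_{k+1}B_kA_kR_k=ZB_{k+1}A_{k+1}\approx B_{k+1}A_{k+1}Z.
$$
Cancelling $Z$ gives the identity at $i_{k+1}$. Reversing the numbering gives the converse implication. Thus (b) implies the identity at every junction of $G$, a contradiction. ⋄

*Proof of Theorem 2.* Let $G=\Gamma$ if $x_0$ lies on $\Gamma$. Otherwise let $G$ be $\Gamma$ with the edges $(x_0,i_1)$ and $(i_1,x_0)$ added. Let $q$ be the law of the Markov chain from $x_0$ that chooses uniformly among the outgoing edges in $G$, and let $Q$ be its transition matrix. Let $e$ and $f$ be the first edges of $L_1$ and $R_m$, and let $E$ be the event that $e$ is crossed before $f$.

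Give $\mathbf X$ the law whose density with respect to $q$ is proportional to $1+\mathbf 1_E$. Then
$$
p(h)=q(h)\,\frac{\varphi(h)}{\varphi(x_0)},\qquad \varphi(h)=1+q(E\mid h).
$$
The process is recurrent and supported by $G$, hence persistent.

Let $h$ be a history ending at $i$. If it has crossed $e$ or $f$, then $E$ is decided and $p(j\mid h)=Q_{ij}$. If it has crossed neither, the Markov property shows that $\varphi(h)$ and $p(\cdot\mid h)$ depend only on $i$. The counts determine which case applies, so (a) holds.

There is a history $h$ ending at $i_1$ that crosses neither $e$ nor $f$: go from $x_0$ to the first junction reached, and then follow the paths $L_k$ with $k\ge2$. With $A_1,B_1$ as above, $\varphi(hA_1B_1)=2$ and $\varphi(hB_1A_1)=1$. Thus $\mathbf X$ is not Markov exchangeable.

Now let $x,x'$ be any bad pair. These paths lie in $G$, and $\varphi(hx)\ne\varphi(hx')$ for some history $h$. This forces both paths to contain $e$ and $f$, with first occurrences in opposite orders. A path in $G$ that crosses $e$ and later $f$ contains $L_1,R_1,\dots,R_{m-1}$. One that crosses $f$ and later $e$ contains $R_m,L_m,\dots,L_2$. Since $G(x)=G(x')$, we obtain $\Gamma\subseteq G(x)\subseteq G$.

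Finally, $\Gamma$ is the only chain between $\Gamma$ and $G$. Any larger strongly connected subgraph of $G$ contains both added edges, and so has three edges leaving $i_1$. ⋄

*Proof of Corollary 1.* The first assertion follows from Theorem 1, the persistence of mixtures and [2, Theorem 7]. A chain identity predicts each state at most twice, so horizon $2d$ suffices. For sharpness, take $S=\{1,\dots,d\}$, $m=d$, $\mathbf s_k=(k)$, and all $\mathbf a_k,\mathbf b_k$ empty. This chain contains $x_0$ and has $2d$ edges. The process of Theorem 2 therefore has no bad pair of length less than $2d$. ⋄

**Example 1. Binary sequences.** On $S=\{1,2\}$ there are three chains of cycles. A persistent process satisfying (a) is Markov exchangeable if and only if
$$
(1,1,2,1)\approx(1,2,1,1),\qquad (2,2,1,2)\approx(2,1,2,2),\qquad (1,1,2,2,1)\approx(1,2,2,1,1).
$$

**Example 2. Walks on trees.** Suppose that $\mathbf X$ is supported by a tree, with each edge taken in both directions. Only chains contained in the tree need to be checked, since the other identities read $0=0$. These chains are the self-avoiding undirected paths with at least two edges. There is therefore exactly one identity for each pair of distinct edges of the tree.

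## 4. Predictive conditions with bounded horizon

Theorem 2 uses a process confined to one chain. When more transitions are possible, more continuations can be cancelled, and the horizon no longer grows with $S$. Call $\mathbf X$ *positive* if it is supported by $S\times S$.

**Theorem 3.** *A positive process is Markov exchangeable if and only if it satisfies* (a) *and, for all states $i,j,k,l$, not necessarily distinct, and every history $h$ ending at $i$,*
$$
p(j,k,i,l,j\mid h)=p(l,j,k,i,j\mid h), \tag{6}
$$
$$
p(j,i,k,l,i\mid h)=p(k,l,i,j,i\mid h). \tag{7}
$$
*If $|S|\ge4$, there is a positive process that is recurrent, satisfies* (a) *and is symmetric up to horizon four, but is not Markov exchangeable.*

The next lemma adapts to directed paths the usual spanning-tree generators of the fundamental group of a graph. Let $\mathbf X$ be supported by a strongly connected graph $G$, and fix a state $o$ of $G$. Choose shortest paths $O_v$ from $o$ to $v$ and $I_v$ from $v$ to $o$. For each state $v$ and each edge $e=(v,w)$ of $G$, put
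$$
D_v=O_vI_v,\qquad H_e=O_v\,e\,I_w.
$$

**Lemma 4.** *Assume* (a), *and suppose that*
$$
e\,I_wD_v\approx I_vH_e\quad\text{for every } e=(v,w)\in G. \tag{8}
$$

1. *A closed path at $o$ in $G$ that commutes with all $D_v$ and $H_e$ commutes with every closed path at $o$ in $G$.*
2. *If the paths $D_v$ and $H_e$ all commute with one another, then $\mathbf X$ is Markov exchangeable.*

*Proof.* If $x$ goes from $o$ to $v$ and $e=(v,w)$, then (8) gives $(xeI_w)D_v\approx(xI_v)H_e$. By (2) and induction on $|x|$, the given closed path commutes with every $xI_v$. Since $I_o$ is trivial, part 1 follows.

For part 2, let $x=(v_0,\dots,v_n)$ be a path in $G$ with edges $e_1,\dots,e_n$. Induction on $n$, using (8) and the assumed commutations, gives
$$
x\,I_{v_n}D_{v_0}\cdots D_{v_{n-1}}\approx I_{v_0}H_{e_1}\cdots H_{e_n}.
$$
Replacing $x$ by an equivalent path $x'$ only permutes the factors $D_v$ and the factors $H_e$. Hence $xz\approx x'z$ for a path $z$ in $G$, and $x\approx x'$. Paths not contained in $G$ have probability zero after every history. ⋄

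*Proof of Theorem 3.* Necessity is clear, and the four-step example is given in the Appendix. Assume (a), (6) and (7). By positivity, every continuation can be cancelled. Taking $l=j$ in (7) and cancelling the last edge gives
$$
(i,j,i,k,j)\approx(i,k,j,i,j). \tag{9}
$$
This proves (8) for every $o$. Indeed, (8) is trivial if $v=o$ or $w=o$, and otherwise it is (9) with $(i,j,k)=(v,o,w)$.

Call a closed path *central* if it commutes with every closed path at the same state. Write $[z_1\cdots z_n]=(o,z_1,\dots,z_n,o)$ and $[\,]=(o,o)$, where the letters are arbitrary states. All $D_v$ and $H_e$ have length at most three. By Lemma 4, a closed path at $o$ is therefore central if it commutes with $[\,]$ and with all $[a]$ and $[ab]$.

*Step 1: closed paths of length at most two are central.* Take $l=i=o$ in (6) and cancel the last edge. This shows that $[\,]$ commutes with every $[ab]$. As $[ao]=[a][\,]$, rule (2) shows that it commutes with every $[a]$, so it is central. By (7), $[c]$ commutes with every $[ab]$. The same use of (2) shows that $[c]$ is central. This holds for every choice of $o$.

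Relation (9) gives $[z_1\cdots z_n][z_{n-1}]\approx[z_1\cdots z_{n-1}][z_{n-1}z_n]$. Since each $[z]$ is central, iteration yields
$$
[z_1\cdots z_n]\,[z_2]\cdots[z_{n-1}]\approx[z_1z_2][z_2z_3]\cdots[z_{n-1}z_n]. \tag{10}
$$

*Step 2: $[ab]$ and $[cd]$ commute if they have a letter in common.* Let $C$ be closed at $o$. By Step 1 at the state $a$, the path $(a,b,a)$ commutes with $(a,o)C(o,a)$. Hence
$$
[aba]\,C\,[a]\approx[a]\,C\,[aba]\approx C\,[aba]\,[a].
$$
Thus $[aba]$ is central, and so is $[ab][ba]\approx[aba][b]$. By (2), $[ab]$ and $[ba]$ commute with the same closed paths.

Now apply (6) with $(i,j,k,l)=(o,b,c,a)$ and append the path $(b,c,o)$. This shows that $[bc]$ commutes with $[abc]$. It therefore commutes with $[abc][b]\approx[ab][bc]$, and by (2) with $[ab]$. Reversing either pair of letters gives the remaining cases.

*Step 3: all $[ab]$ and $[cd]$ commute.* Identity (6) gives $[ijkilj]\approx[iljkij]$. Multiply both sides on the right by $[j][k][i][l]$ and use (10):
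$$
[ij][jk][ki][il][lj]\approx[il][lj][jk][ki][ij].
$$
By Step 2, $[ij]$ commutes with the other four factors, so it can be moved to the right and cancelled. The two middle factors that remain on each side also commute. We obtain $MN\approx M'N'$, where
$$
M=[jk][il],\quad M'=[il][jk],\quad N=[ki][lj],\quad N'=[lj][ki].
$$
Again by Step 2, $M'$ commutes with $N$ and with $N'$. Fix a history $h$ ending at $o$. Using (a) in the first and last equalities,
$$
\frac{p(hM)}{p(hM')}=\frac{p(hMN)}{p(hM'N)}=\frac{p(hN'M')}{p(hNM')}=\frac{p(hN')}{p(hN)}.
$$
Put $\rho(a,b,c,d)=p(h[ab][cd])/p(h[cd][ab])$. We have proved that $\rho(j,k,i,l)=1/\rho(k,i,l,j)$ for all states. Applying this twice, and then the definition of $\rho$, gives
$$
\rho(a,b,c,d)=\rho(c,d,a,b)=1/\rho(a,b,c,d).
$$
Since $\rho>0$, it equals one. All closed paths at $o$ of length at most three therefore commute, and Lemma 4 gives Markov exchangeability. ⋄

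The same lemma applies to rules with structural zeros.

**Proposition 1.** *Let $\mathbf X$ satisfy* (a) *and be supported by a graph in which every edge lies on a closed path of length at most $\ell$ through a fixed state $o$. If $\mathbf X$ is symmetric up to horizon $2\ell$, then it is Markov exchangeable. For no $\ell\ge2$ can $2\ell$ be replaced by $2\ell-1$ in this statement.*

*Proof.* The paths $D_v$, $H_e$ and $I_v$ have length at most $\ell$. Thus (8) and the commutations in Lemma 4 involve paths of length at most $2\ell$. For sharpness, apply Theorem 2 to two cycles of length $\ell$ that meet only at $o=x_0$. ⋄

**Example 3. Higher order.** Markov exchangeability of order $k$ is Markov exchangeability of the process of overlapping $k$-blocks, started from a fixed block. For a positive rule, that process is supported by the de Bruijn graph on $S^k$, in which every block can be reached from every other in $k$ steps. So $\ell=2k+1$ is admissible. Under (a) for the block process, horizon $4k+2$ suffices on every countable alphabet. Theorem 3 gives the optimal value for $k=1$. We do not determine it for $k\ge2$.

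## 5. Reinforced random walks with rational predictive rules

Let $\mathbf X$ be supported by a finite strongly connected graph $G$. Suppose that $p(j\mid h)=r_{ij}(T(h))$ for histories ending at $i$, where $r_{ij}$ is a ratio of polynomials whose denominator does not vanish at those histories. Then (a) holds.

For each of the finitely many chains $\Gamma\subseteq G$, choose a junction $i(\Gamma)$. After clearing denominators, the identity at this junction becomes a polynomial equation $F_\Gamma(t)=0$ in $t=T(h)$. The counts of histories ending at $i$ lie in the affine space
$$
\mathcal A_i=\Big\{t\in\mathbb R^G:\ \sum_w t_{vw}-\sum_w t_{wv}=\mathbf 1_{\{v=x_0\}}-\mathbf 1_{\{v=i\}}\ \text{ for all }v\Big\}.
$$

**Proposition 2.** *The process $\mathbf X$ is Markov exchangeable if and only if $F_\Gamma$ vanishes identically on $\mathcal A_{i(\Gamma)}$ for every chain $\Gamma\subseteq G$. In particular, Markov exchangeability is decidable for such rules with rational coefficients.*

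The proof is in the Appendix.

**Example 4. Colored edges.** In the colored edge reinforced random walk of [6, Section 5], the walker first draws a color among those leaving its current state, and then an outgoing edge of that color. Both draws are proportional to positive weights, and both selected weights increase by one. Let $N_v(h)$ be the total weight, after $h$, of the colors leaving $v$. It is an affine function of $T(h)$.

In the probability of a continuation $(z_0,\dots,z_n)$, all factors except the normalizing constants $N_v$ combine into ascending factorials determined by the counts. A switch identity therefore says that
$$
\prod_{r=0}^{n-1}N_{z_r}(h,z_1,\dots,z_r)
$$
is the same for its two paths. Proposition 2 of [6] requires such an equality for all switches. Theorem 1 requires it once for each chain. On a finite strongly connected graph, Proposition 2 above also removes the quantifier over histories, leaving finitely many comparisons of products of at most $2|S|$ affine functions.

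## Appendix A. Complements and proofs

### A.1. Complements for Section 3

*Proof of Lemma 3.* Both properties pass to substrings, so we use induction on $n$. Suppose that some state is repeated. By (N1), every repeated state occurs exactly twice. Let $r$ be the first position occupied by a repeated state, and $r'$ the other occurrence of that state. Let $t'$ be the last position occupied by a repeated state, and $t$ the other occurrence of that state.

Then $r\le t$ and $r'\le t'$, while (N1) gives $t<r'$. Either $(r,r')=(t,t')$, or $r<t<r'<t'$ and (N2) applies. In both cases $(u_r,\dots,u_t)$ and $(u_{r'},\dots,u_{t'})$ are non-overlapping copies of a nonempty string $\mathbf s$. So the whole string is $(\mathbf a,\mathbf s,\mathbf v,\mathbf s,\mathbf b)$.

The states of $\mathbf a$ and $\mathbf b$ occur only once, by the choice of $r$ and $t'$. No state occurs three times, so $\mathbf s$ has no repetition and is disjoint from the other parts. Finally, $\mathbf v$ is nested by induction. ⋄

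### A.2. Complements for Section 4

*Proof of the last assertion of Theorem 3.* Label four states $1,2,3,4$. Let $\omega=1$ on the edges $(2,3),(3,4),(4,2)$, let $\omega=-1$ on their reverses, and let $\omega=0$ elsewhere. For small $\varepsilon>0$, choose a strictly positive stochastic matrix $Q^+$ with entries $2\varepsilon$ where $\omega=1$, entries $\varepsilon$ where $\omega=-1$, and $\inf_iQ^+_{i x_0}>0$. Interchanging the values $\varepsilon$ and $2\varepsilon$ on these six edges gives another stochastic matrix $Q^-$.

Predict by $Q^+$ when $T_{12}(h)+T_{21}(h)$ is even, and by $Q^-$ when it is odd. The rule is positive and satisfies (a). The process is recurrent, because $p(x_0\mid h)$ is bounded away from zero.

We can write $Q^\pm_{ij}=K_{ij}2^{\pm\omega(i,j)/2}$. For a continuation $x=(z_0,\dots,z_n)$ of $h$,
$$
\frac{p(hx)}{p(h)}=2^{J(x)/2}\prod_{i,j}K_{ij}^{T_{ij}(x)},\qquad J(x)=\sum_{r=1}^n\sigma_r\,\omega(z_{r-1},z_r),
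$$
where $\sigma_r=\pm1$ is the sign in force at step $r$. Erasing a loop $(i,i)$ does not change $J$. Neither does erasing a backtrack $(i,j,i)$. If $\{i,j\}=\{1,2\}$, the backtrack contributes zero and changes the sign twice. Otherwise it leaves the sign fixed and its two contributions cancel.

By Lemma 2, symmetry up to horizon four need only be checked on switches $(\mathbf u,\mathbf s,\mathbf v)$ with at most three letters in total. There are two cases.

* If $\mathbf s=(i)$, one of $(i,\mathbf u,i)$ and $(i,\mathbf v,i)$ is a loop or a backtrack. Erasing it makes the two paths equal.
* Otherwise the pair is $(i,j,i,k,j)$, $(i,k,j,i,j)$, and both paths reduce to $(i,k,j)$.

Thus the process is symmetric up to horizon four. On the other hand, let $A=(2,3,4,2)$ and $B=(2,1,3,2)$, and let $h$ end at $2$ with sign $\sigma$. Then $J(AB)=4\sigma$ and $J(BA)=-2\sigma$, so $p(hAB)\ne p(hBA)$. ⋄

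### A.3. Complements for Section 5

*Proof of Proposition 2.* By Theorem 1, it suffices to show that a polynomial $F$ vanishing at the counts of all histories ending at $i$ vanishes on $\mathcal A_i$.

The direction space of $\mathcal A_i$ is the space of circulations on $G$, which is spanned by integer vectors. An integer circulation becomes strictly positive after adding a large multiple of the counts of a closed path covering $G$. By Euler's theorem it is then the count vector of a closed path at $i$. Hence there are closed paths at $i$ whose counts $t_1,\dots,t_N$ span all circulations.

Fix a history $h$ ending at $i$. The polynomial $F(T(h)+\sum_r n_rt_r)$ vanishes for all nonnegative integers $n_1,\dots,n_N$. It is therefore identically zero, and $F$ vanishes on $\mathcal A_i$. With rational coefficients, this vanishing can be decided by parametrizing $\mathcal A_i$ and expanding. ⋄
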